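# Loss Truncation beyond the Breakdown Point: Fitting the Inliers at Every Outlier Ratio with an Ensemble of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

ALTBI (Cho et al., 2024) detects outliers by training on the small-loss samples of growing mini-batches. Its analysis assumes a gap between outlier and inlier risks and an oracle for the inlier risk. It asserts that outliers are filtered out and that the inlier risk decays geometrically over a bounded window. We show that the decay can fail because truncation biases the gradient, and we prove stronger guarantees for a reweighted version of the method.

With the oracle, the inlier risk converges to zero at every outlier ratio $\alpha<1$, without the gap assumption and without discarding any inlier. Our main result removes the oracle too. For nonnegative smooth losses whose inlier risk satisfies the Polyak–Łojasiewicz condition with minimum zero and condition number $\kappa$, an ensemble of $\exp(O(1+\alpha\kappa/(1-\alpha)))$ label-free runs contains one that converges geometrically to zero inlier risk. This size depends on neither the dimension nor the accuracy, and its exponent is optimal up to a constant for $\alpha\le1/2$. As a consequence, label-free filtering is possible up to $\alpha\asymp(\log\kappa)/\kappa$ and no further, although estimating a single model breaks down at $\alpha\asymp1/\kappa$.

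## 1 Introduction

**Outlier detection by loss truncation.** A generative model trained on contaminated data often fits the inliers first. Kim et al. (2024) named this the inlier-memorization (IM) effect and used the loss of an under-fitted model as an outlier score. Cho et al. (2024) proposed ALTBI, which reinforces the effect by dropping large-loss samples from mini-batches of increasing size. Their theory has two parts: the retained samples contain few outliers, and the inlier risk shrinks by a constant factor at each update.

That theory assumes the IM effect, stops at a fixed positive risk level, and sets the threshold using the unknown inlier risk. Removing this oracle meets a known obstacle. Once the outlier ratio exceeds a breakdown point of order $1/\kappa$, the data can be consistent with inlier populations that have different minimizers (Allouah et al., 2023).

**Improvement of the guarantee.** This paper determines how much information is missing above that point. For smooth losses and $\alpha\le 1/2$, the answer is of order $\alpha\kappa$ bits for the entire infinite training run. The bits can be read from the oracle, or guessed by the members of an ensemble.

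The method has three ingredients. A larger threshold keeps every inlier. Sample weights, corrected by one sign at a time, learn to imitate the inlier distribution. A look-ahead test certifies progress from unlabeled data at all but a bounded number of stages.

Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states the results, which are proved in Appendix A. The contributions are as follows.

- Under the gradient assumptions and oracle of Cho et al., we drive the inlier risk to zero for every $\alpha<1$. All inliers are kept, and every outlier with a positive loss margin is eventually excluded (Propositions 1 and 2).
- Without the oracle, we determine the logarithm of the necessary ensemble size up to constants. For smooth losses it does not grow with the accuracy (Propositions 3 and 5).
- We show that the largest outlier ratio permitting label-free filtering has order $(\log\kappa)/\kappa$ (Propositions 4 and 5).

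## 2 Related works

We begin with the IM effect. The analysis of ALTBI adapts that of Dash (Xu et al., 2021), which assumes a tail condition on the outlier losses. Kang et al. (2026) reuse the ALTBI guarantee and add a phase with queried labels. Kim and Kim (2026) explain the IM effect through the early dynamics of autoencoders.

Loss-based selection is also analyzed by Shen and Sanghavi (2019), Shah et al. (2020) and Haddock et al. (2026). The last of these proves linear convergence for convex inlier losses. It requires strong convexity on subsets and an outlier fraction that is small relative to a curvature ratio. For Polyak–Łojasiewicz (PL) objectives, Allouah et al. (2023) analyze robust gradient descent and identify the breakdown point $1/(2+B^2)$, where $B$ measures gradient dissimilarity. In our smooth setting $B^2=\kappa-1$, so this point is $1/(1+\kappa)$. Our results apply above it.

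Returning several candidates is the approach of list-decodable learning. Charikar et al. (2017) treat convex losses, with an error governed by the spread of the gradients. Karmalkar et al. (2019) and Raghavendra and Yau (2020) treat linear regression under anti-concentration. One can also restart until every sample drawn is an inlier, as in RANSAC (Fischler and Bolles, 1981), but the number of restarts is then exponential in the number of samples used. We know of no earlier bound for nonconvex PL risks that is independent of both dimension and accuracy.

## 3 Detailed description of reweighted ALTBI

### 3.1 Preliminaries

**Notations and definitions.** The data distribution is $P_*=(1-\alpha)P_i+\alpha P_o$, with inlier part $P_i$ and arbitrary outlier part $P_o$. The corresponding expectations are $E_*,E_i,E_o$. The supports may overlap, so an upper bound on the true outlier ratio can serve as $\alpha$. Put
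$$W=\frac1{1-\alpha},\qquad \epsilon=\frac{\alpha}{1-\alpha}.$$
Then $WP_*=P_i+\epsilon P_o$ and $\log W\le\epsilon$.

The loss $l(\theta;x)\ge0$ is measurable in $x$ and continuously differentiable in $\theta\in\mathbb R^d$. The risks are $L_i=E_il$ and $L_o=E_ol$. Mini-batches consist of independent draws from $P_*$, which may be the empirical distribution of a training set. An algorithm is *label-free* if it uses only such draws, the loss, the initial point and the constants in the assumptions. The letters $C,c$ denote positive absolute constants.

**Brief review of ALTBI.** Update $t$ draws $n_t=n_0\gamma^{t-1}$ samples and averages the gradients of those with loss at most $\tau_t$. The theory takes $\tau_t=L_i(\theta_{t-1})$ and assumes:

- losses in $[0,1]$ with bounded gradients;
- a smooth PL inlier risk with minimum zero;
- $(E_i\sqrt l)^2\le(1-c')L_i$ for some $c'>0$;
- the IM gap $L_o-L_i\ge a_3$ whenever $L_i\in[a_1,a_2]$.

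Let $\mathcal A_t^\tau$ and $\mathcal B_t^\tau$ be the retained inliers and outliers. If $a_1\le L_i(\theta_{t-1})\le a_2\gamma^{-(t-1)}$, the two propositions of Cho et al. assert that, with high probability and for a suitable learning rate,
$$|\mathcal A_t^\tau|\ge c_1n_t,\qquad |\mathcal B_t^\tau|\le c_2n_0,\qquad L_i(\theta_t)\le a_2\gamma^{-t}.\tag{1}$$

### 3.2 Relationship between the threshold and gradient bias

The last assertion in (1) fails as stated. On $\Theta=[-1,1]$, give half of the inliers the loss $0$, the other half the loss $\theta^2$, and all outliers the loss $1$. Then $L_i=\theta^2/2$, and the assumptions hold with $c'=1/2$ and $(a_1,a_2,a_3)=(1/8,1/4,1/2)$. At $\theta_0=1/\sqrt2$ the threshold is $a_2$, and every retained sample has zero gradient. No learning rate reduces the risk. The faulty step in the proof treats the retained inlier gradients as unbiased for $\nabla L_i$.

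The second assertion does not establish filtering. Its proof gives $c_2\ge8\alpha a_2/(a_1a_3)$, while its hypothesis forces $n_t\le n_0a_2/a_1$. Thus $c_2n_0$ is at least eight times the expected number of all outliers in the batch.

The method therefore has to change, starting with its threshold.

### 3.3 Proposed method

**Mini-batch increment and adaptive threshold.** Let $\mu$ and $L$ be the PL and smoothness constants of $L_i$, and let $r_0\ge L_i(\theta_0)$. We treat two classes of losses. For a risk level $r$, define:

| Case | Gradient bound | $\kappa(r)$ | Threshold $\tau(r)$ |
|---|---|---|---|
| (G) | $\lVert\nabla l\rVert\le G$ | $G^2/(2\mu r)$ | $G\sqrt{2r/\mu}$ |
| (β) | $\lVert\nabla l\rVert^2\le2\beta l$ | $\kappa:=\beta/\mu$ | $\kappa r$ |

Enlarge $G$ or $\beta$ if needed so that $\kappa(r_0)\ge1$. Put $r_t=r_04^{-t}$ and $\kappa_t=\kappa(r_t)$. At level $r$ we use
$$\sigma=\sqrt{2\mu r},\qquad \lambda=\frac1{1000\,\kappa(r)},\qquad n=\lceil100W/\lambda\rceil,\qquad J=\lceil8L/\mu\rceil,$$
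and the scaled truncated gradient
$$v(u;x)=\sigma^{-1}\nabla l(u;x)\,\mathbf 1\{l(u;x)\le\tau(2r)\}.$$
The batch size $n$ grows geometrically with the level index $t$ in case (G) and is constant in case (β).

**Reweighting.** A *round* starts from an anchor $\theta$, a level $r$ and a weight function $w$ with values in $(0,W]$. It has four steps.

1. Set $u_0=\theta$. For $j=0,\dots,J-1$, draw a fresh batch $X_1,\dots,X_n$ and compute, with $0/0=0$,
$$\hat g_j=\frac1n\sum_{k=1}^n w(X_k)v(u_j;X_k),\qquad u_{j+1}=u_j-\frac{4\sigma}{\mu J}\frac{\hat g_j}{\|\hat g_j\|}.$$
2. Draw $I$ uniformly from $\{0,\dots,J-1\}$ and a standard Gaussian vector $\zeta\in\mathbb R^d$. Put $u=u_I$.
3. Obtain an answer $(A,S)\in\{0,1\}\times\{-1,0,1\}$.
4. If $S\ne0$, put $y=S\lambda\langle\zeta,v(u;\cdot)\rangle$ and $z=\lambda^2\|v(u;\cdot)\|^2$, and update
$$w\leftarrow\min\{W,\ w\,(1+y+y^2/2-z)\}.\tag{2}$$
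If $A=1$, *accept*: replace $(\theta,r)$ by $(u,r/4)$.

In a *blind* round, the answer is uniform on its six values. A *guided* round computes it from two evaluations of $L_i$. It sets $A=\mathbf 1\{L_i(u)\le r/4\}$. It sets $S=0$ if $L_i(u)>2r$, and otherwise
$$S=\operatorname{sign}\Big(\frac{L_i(u+\nu\zeta)-L_i(u)}{\nu\sigma}-\langle\zeta,\hat g_I\rangle\Big),\qquad \nu=\frac{\sigma}{500L\|\zeta\|^2},\tag{3}$$
where $\operatorname{sign}0=1$.

> **Algorithm 1.** Start from $(\theta_0,r_0)$ and $w\equiv1$, and play rounds. Let $\theta_t$ be the anchor after the $t$-th acceptance. In case (G), reset $w\equiv1$ after each acceptance.

**Remark.** Truncation with growing batches comes from Xu et al. (2021) and Cho et al. (2024). Learning an unknown distribution by multiplicative updates, with relative entropy as a potential, follows Hardt and Rothblum (2010); Ullman (2015) applied it to convex minimization. Diakonikolas et al. (2019) score samples by projected gradients, and Gaussian finite differences are standard (Nesterov and Spokoiny, 2017). The new steps are the bound on the progress made by a single sign and the certification scheme below.

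**Ensemble with certified steps.** A blind run of Algorithm 1 must guess at every level. In case (β), most of these guesses can be avoided. Define
$$\mathcal R_t=\{x:\ l(\theta_s;x)\le\kappa r_s\text{ for all }s\le t\},\qquad U_t(u)=W\,E_*\big[l(u;X)\mathbf 1\{X\in\mathcal R_t\}\big].$$
If $P_i(\mathcal R_t)=1$, then $U_t\ge L_i$. This upper bound can be estimated without labels.

A *trial with budget $b$* plays $b$ blind rounds on a copy of $(\theta_t,r_t,w)$. Its *value* $Y$ is the minimum of $U_t(u)/r_t$ over all its anchors $u$, including $\theta_t$.

> **Algorithm 2** (case (β)). Put $\rho=1/48$ and $N=\lceil220000\,\epsilon\kappa\rceil+200$. Start with $w\equiv1$ and $b=N$. At stage $t=0,1,\dots$:
>
> 1. *Test.* Run $\lceil C\rho^{-N}\log(t+2)\rceil$ independent trials with budget $b$. Estimate $U_t$ at all their anchors from one fresh batch of size $\lceil CW\kappa(N+\log(t+2))\rceil$.
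> 2. *Jump.* If at least a fraction $\rho^b$ of the trials have estimated value at most $3/16$, let $\theta_{t+1}$ be the anchor with the smallest estimate. Leave $w$ and $b$ unchanged.
> 3. *Pay.* Otherwise, play fresh blind rounds from $(\theta_t,r_t,w)$ until one accepts, and call the new anchor $\theta_{t+1}$. Keep the updated weights. Each round reduces $b$ by one. Abort if a round is needed when $b=0$.

The ensemble consists of independent runs of Algorithm 2.

## 4 Theoretical analysis

The following two assumptions are in force throughout.

**Assumption 1 (Inlier risk).** The risk $L_i$ is finite and has an $L$-Lipschitz gradient. Moreover, $L_i(\theta_0)\le r_0$, and $\|\nabla L_i(\theta)\|^2\ge2\mu L_i(\theta)$ whenever $L_i(\theta)\le2r_0$, where $0<\mu\le L$.

**Assumption 2 (Per-sample gradient).** One of the bounds (G) and (β) holds for all $\theta$ and $x$.

In case (G), these are the gradient conditions of Cho et al., posed on $\mathbb R^d$ with the PL inequality needed only on a sublevel set. Case (β) is an alternative that holds for every nonnegative $\beta$-smooth loss. We assume no IM gap, no condition on the distribution of losses, no convexity and no uniqueness of the minimizer.

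Define the *margin* of a sample by
$$\Delta(x)=\inf\{l(\theta;x):L_i(\theta)=0\}.$$

**Proposition 1 (Filtering).** *Suppose $L_i(\theta)\le r\le2r_0$, and truncate a fresh mini-batch at $l(\theta;x)\le\tau(r)$. Almost surely every inlier is retained, and every retained sample has $\Delta(x)\le4\tau(r)$.*

As $r\to0$, the retention probability of an outlier is therefore at most $P_o(\Delta=0)+o(1)$. If the outlier margins are bounded away from zero, it is eventually zero. Some condition of this kind is needed, because a gap in mean risk allows some outliers to have the same loss function as an inlier.

Proposition 1 requires a small inlier risk. We first obtain this with the oracle.

**Proposition 2 (Decay with the oracle).** *For every $\alpha<1$, Algorithm 1 with guided rounds almost surely produces an infinite sequence satisfying $L_i(\theta_t)\le r_04^{-t}$. The expected number of rounds needed to produce $\theta_T$ is at most*
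$$6T+32000\,\kappa_T\log W.$$

Propositions 1 and 2 replace (1), with no lower limit $a_1$ on the risk. Here $t$ counts acceptances. In case (β), contamination adds a fixed number of rounds however long the run is. In case (G), the number of added rounds grows like $1/r_T$. Proposition 5 shows that this growth is unavoidable when each round reads a bounded number of bits.

The next result is the main one.

**Proposition 3 (Decay without the oracle).** *Let $\alpha<1$.*

*(i) In either case, for each $T\ge1$, Algorithm 1 with blind rounds satisfies $L_i(\theta_t)\le r_04^{-t}$ for all $t\le T$ with probability at least $\exp(-C(T+\kappa_T\log W))$.*

*(ii) In case (β), let $\delta\in(0,1/2]$ and take*
$$M=\big\lceil e^{C(1+\epsilon\kappa)}\log(1/\delta)\big\rceil$$
*independent runs of Algorithm 2. With probability at least $1-\delta$, some run never aborts and satisfies*
$$L_i(\theta_t)\le r_04^{-t}\qquad\text{for all }t\ge0.$$
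*The first $T$ stages of a run use at most $e^{C(1+\epsilon\kappa)}\kappa(L/\mu)\,T\log(T+2)$ samples.*

The successful run cannot in general be identified. The ensemble nevertheless yields a single filter. Given a fresh batch of size $n$, say that a run *rejects* $x$ at stage $t$ if $l(\theta_t;x)>\kappa r_t$. Call a run *plausible* if it has reached stage $t$ and rejects at most $2\alpha n$ samples. Keep the samples that no plausible run rejects.

**Proposition 4 (Label-free filtering).** *In the setting of Proposition 3(ii), let $\alpha\le1/2$, fix $t$, and take $n\ge3\alpha^{-1}\log(1/\delta)$. With probability at least $1-2\delta$, no sample with $\Delta(x)>4\kappa r_04^{-t}$ is kept, and at most a fraction $2\alpha M$ of the batch is dropped. If $\alpha\le c(\log\kappa)/\kappa$, this fraction is at most $C\kappa^{-1/2}\log(1/\delta)$.*

We finish with lower bounds. They hold even if the algorithm knows $P_*$ and has unlimited computation.

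**Proposition 5 (Optimality).** *In each setting below, every label-free algorithm has an instance satisfying Assumptions 1 and 2 with the stated property.*

*(i) Case (β), with $\alpha\le1/2$ and $m=\lfloor\epsilon\kappa\rfloor\ge1$. A list of $M$ outputs contains a point with $L_i\le r_0/4$ with probability at most $Me^{-m/8}$.*

*(ii) Case (G), with $\alpha\le1/3$, $r_0<G^2/(16\mu)$, $T\ge1$ and $m=\lfloor\epsilon^2\kappa_T/16\rfloor\ge1$. A list of $M$ outputs contains a point with $L_i\le r_T$ with probability at most $Me^{-m/8}$.*

*(iii) Case (β), with $L=\beta$, $\alpha\le1/2$ and $\alpha\kappa\ge2\lceil\log_2(2/\alpha)\rceil$. The outlier margins are bounded away from zero, but the expected number of outliers kept is at least $\alpha/4$ times the expected number of samples kept.*

Fix the success probability at $1/2$. In case (β), with $\alpha\le1/2$ and $\alpha\kappa$ above an absolute constant, the optimal ensemble size satisfies
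$$\log M=\Theta(\alpha\kappa).$$
The lower bound concerns reducing the risk by a factor of four, while the upper bound drives it to zero. In case (G), for fixed $\alpha\le1/3$ and $r_T\to0$, the optimal $\log M$ has order $G^2/(\mu r_T)$.

An algorithm that reads $B$ bits from any oracle yields a label-free list of size $2^B$, by trying all answers. Parts (i) and (ii) therefore also bound the oracle information required. Part (iii) applies whenever $1/2\geq\alpha\ge(2\log_2\kappa+4)/\kappa$, so the range of $\alpha$ in Proposition 4 has optimal order.

## 5 Concluding remarks

Reweighted loss truncation can fit the inliers at any outlier ratio, without assuming the IM effect. For smooth losses and $\alpha\le1/2$, passing the breakdown point costs $\Theta(\alpha\kappa)$ bits of side information or an ensemble of size $e^{\Theta(\alpha\kappa)}$.

The guarantees concern a modified algorithm and keep the zero-minimum assumption of Cho et al. The constants are large and unoptimized, so the label-free results describe what is possible and do not give a practical detector. The sharp dependence on $\alpha$ in case (G), and as $\alpha\to1$ in case (β), remains open.

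## Appendix A. Proof of theoretical results

We begin with four lemmas. In case (β), $\sqrt{l(\cdot;x)}$ is $\sqrt{\beta/2}$-Lipschitz, as one sees by differentiating $\sqrt{l+\eta}$ and letting $\eta\downarrow0$. In both cases, dominated convergence gives $\nabla L_i=E_i\nabla l$.

**Lemma 1.** *If $L_i(\theta)\le r\le2r_0$, then $P_i(l(\theta;X)\le\tau(r))=1$. Moreover, $l(\theta;x)\le\tau(r)$ implies $\Delta(x)\le4\tau(r)$.*

*Proof.* We use the standard gradient-flow argument (see Karimi et al., 2016). The flow $\dot\vartheta=-\nabla L_i(\vartheta)$ started at $\theta$ stays in $\{L_i\le r\}$, and its risk tends to zero. While the risk is positive,
$$-\frac{d}{ds}\sqrt{L_i}=\frac{\|\nabla L_i\|^2}{2\sqrt{L_i}}\ge\sqrt{\mu/2}\,\|\dot\vartheta\|.$$
The flow therefore converges to a zero $\theta_*$ of $L_i$ with $\|\theta-\theta_*\|\le\sqrt{2r/\mu}$. For every $x$, it follows that
$$|l(\theta;x)-l(\theta_*;x)|\le\tau(r)\ \text{ in case (G)},\qquad \big|\sqrt{l(\theta;x)}-\sqrt{l(\theta_*;x)}\big|\le\sqrt{\tau(r)}\ \text{ in case }(\beta).$$
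Since $l(\theta_*;X)=0$ almost surely under $P_i$, and $\Delta(x)\le l(\theta_*;x)$, both claims follow. ∎

At any level $r\le r_0$ we have $\|v\|^2\le2\kappa(r)^2$. Hence $z\le2\cdot10^{-6}$, and the multiplier in (2) is at least $1/3$. If also $L_i(u)\le2r$, Lemma 1 and Assumption 2 give
$$E_iv(u;X)=\sigma^{-1}\nabla L_i(u),\qquad E_i\|v(u;X)\|^2\le2\kappa(r).\tag{4}$$

Call a round *valid* if its anchor and level satisfy $L_i(\theta)\le r\le r_0$. Within a round, write
$$\ell_j=L_i(u_j)/r,\qquad g_j=\sigma^{-1}\nabla L_i(u_j),\qquad e_j=g_j-\hat g_j.$$

**Lemma 2.** *Every realization of a valid round satisfies*
$$\frac1J\sum_{j=0}^{J-1}\Big(2\|e_j\|\mathbf 1\{\ell_j\le2\}+\tfrac12\mathbf 1\{\ell_j\le\tfrac14\}\Big)\ge\frac18.$$

*Proof.* Let $h_j$ denote the summand. We have $\langle g_j,\hat g_j/\|\hat g_j\|\rangle\ge\|g_j\|-2\|e_j\|$, also when $\hat g_j=0$. Smoothness and $J\ge8L/\mu$ give
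$$\ell_{j+1}\le\ell_j-\frac8J\Big(\|g_j\|-2\|e_j\|-\frac14\Big).$$
If $1/4<\ell_j\le2$, the PL inequality gives $\|g_j\|\ge1/2$. So whenever $\ell_j\le2$,
$$\ell_{j+1}\le\ell_j-\frac2J+\frac8Jh_j.$$
Recall that $\ell_0\le1$. If some $\ell_j$ exceeds $2$, summing up to the first such index gives $2<1+(8/J)\sum_jh_j$. Otherwise, summing over all steps gives $0\le\ell_J\le-1+(8/J)\sum_jh_j$. ∎

**Lemma 3.** *Consider a sequence of valid guided rounds with a common $\lambda$. The weights start at $w\equiv1$ and pass from each round to the next. The anchor, the level and the decision to play a round may depend on the past, but each round uses fresh randomness. Then*
$$E[\#\text{rounds}]\le6\,E[\#\text{acceptances}]+32\lambda^{-1}\log W.$$

*Proof.* Let $f=dP_i/dP_*\le W$ and define
$$\Phi(w)=E_*\big[f\log(f/w)-f+w\big]\ge0.$$
Then $\Phi(1)\le\log W$. The integrand increases in $w$ for $w\ge f$, so capping the weights at $W$ cannot increase $\Phi$.

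Condition on the past, and let $w'$ be the weights after the next round. Put $q=1+y+y^2/2\ge1/2$. As in Catoni (2012), the identity $q\,(1-y+y^2/2)=1+y^4/4$ gives $\log q\ge y-y^2/2$. Hence
$$\log(q-z)\ge\log q+\log(1-2z)\ge y-y^2/2-3z.$$
If $\ell_I>2$, the weights do not change. If $\ell_I\le2$, then
$$\Phi(w')-\Phi(w)\le-E_*[(f-w)y]+E_i[y^2/2+3z]+E_*[w(y^2/2-z)].\tag{5}$$

Put $\xi_j=\hat g_j-E_*[w\,v(u_j;\cdot)]$ and $V_j=E_*[w\|v(u_j;\cdot)\|^2]$. By (4),
$$E_*[(f-w)y]=\lambda S\langle\zeta,e_I+\xi_I\rangle.$$
The difference quotient in (3) is within $0.001$ of $\langle\zeta,g_I\rangle$. Therefore $S\langle\zeta,e_I\rangle\ge|\langle\zeta,e_I\rangle|-0.002$.

Average (5) over $\zeta$, using $E_\zeta y^2=z$, the bound $\sqrt{2/\pi}\ge3/4$, and $E_iz\le2\lambda^2\kappa(r)=0.002\lambda$. This gives
$$E_\zeta[\Phi(w')-\Phi(w)]\le-\tfrac34\lambda\|e_I\|+0.009\lambda+\lambda\|\xi_I\|-\tfrac12\lambda^2V_I.$$
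Both $V_j$ and the event $\{\ell_j\le2\}$ are determined before batch $j$ is drawn. Conditionally on that information,
$$\lambda E\|\xi_j\|\le\lambda\sqrt{WV_j/n}\le\tfrac12\lambda^2V_j+\frac W{2n}\le\tfrac12\lambda^2V_j+0.005\lambda.$$
Averaging over the batches and $I$, and applying Lemma 2, we obtain
$$E[\Phi(w')-\Phi(w)]\le-\frac{3\lambda}4\Big(\frac1{16}-\frac{P(A=1)}4\Big)+0.014\lambda\le-\frac\lambda{32}\big(1-6P(A=1)\big).$$
Sum over those of the first $k$ rounds that are played, use $\Phi\ge0$, and let $k\to\infty$. ∎

**Lemma 4.** *Suppose that, with probability at least $p$, a procedure achieves a given outcome using at most $N'$ guided answers. With those answers replaced by blind ones, it achieves the outcome with probability at least $6^{-N'}p$.*

*Proof.* Condition on all randomness other than the replacement answers. This determines the guided answers. If there are at most $N'$ of them, the blind answers match them all with probability at least $6^{-N'}$, and the two executions then coincide. ∎

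### A.1 Proof of Propositions 1 and 2

Proposition 1 follows by applying Lemma 1 to each sample.

For Proposition 2, guided acceptance ensures $L_i(\theta_t)\le r_t$, so every round is valid. In case (β), apply Lemma 3 up to the $T$-th acceptance. In case (G), apply it separately at each level and use $\sum_{t<T}\kappa_t\le\kappa_T$. Both give the stated bound. Since the bound is finite for every $T$, all the $\theta_T$ are produced almost surely. ∎

### A.2 Proof of Proposition 3

Part (i) follows from Proposition 2, Markov's inequality and Lemma 4.

For part (ii), consider the version of Algorithm 2 in which the paid rounds are guided and the trials remain blind. We show that, with probability at least $1/2$, it never aborts and satisfies $L_i(\theta_t)\le r_t$ for all $t$.

**(a) Accuracy of the tests.** Put $\sigma_t=\sqrt{2\mu r_t}$. An acceptance at level $r_t$ moves the anchor by at most $4\sigma_t/\mu$, and $\sigma_{t+1}=\sigma_t/2$. Every anchor of a trial from stage $t$ is therefore within $8\sigma_t/\mu$ of $\theta_t$. The Lipschitz bound on $\sqrt l$ gives
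$$\|u-\theta_t\|\le8\sigma_t/\mu,\quad x\in\mathcal R_t\quad\Longrightarrow\quad l(u;x)\le81\kappa r_t.\tag{6}$$

Let $Q_t$ be the law of a fresh trial given the state at stage $t$, and let $b_t$ be the budget then. Call the test *accurate* if the following statements hold.

- If it leads to a jump, then $U_t(\theta_{t+1})\le r_t/4$ and $Q_t(Y\le1/4)\ge\rho^{b_t}/2$.
- Otherwise, $Q_t(Y\le1/8)\le2\rho^{b_t}$.

By (6), each estimate of $U_t(u)/r_t$ averages independent variables in $[0,81W\kappa]$. Multiplicative Chernoff bounds and a union bound over the anchors give the following, except with probability $1/(8(t+2)^2)$: every anchor with true value at most $1/8$ has estimate at most $3/16$, and every anchor with true value above $1/4$ has estimate above $3/16$.

Now apply Chernoff bounds to the trials. If $Q_t(Y\le1/4)<\rho^{b_t}/2$, then fewer than a fraction $\rho^{b_t}$ of them have $Y\le1/4$. If $Q_t(Y\le1/8)>2\rho^{b_t}$, then at least that fraction have $Y\le1/8$. These statements also fail with probability at most $1/(8(t+2)^2)$, when the constants in Algorithm 2 are large enough.

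Thus all tests are accurate with probability at least $3/4$. For the analysis, *stop* the run at an abort, or at the first inaccurate test before acting on it.

Until the run stops, $L_i(\theta_t)\le r_t$ and $P_i(\mathcal R_t)=1$. This follows by induction from Lemma 1: guided acceptance gives the next risk bound directly, and a jump gives it through $L_i\le U_t$. In particular, every paid round is valid.

**(b) Few stages remove much mass.** For a completed stage, put
$$d_t=W\kappa\,P_*(\mathcal R_t\setminus\mathcal R_{t+1}),$$
and put $d_t=0$ otherwise. Only outlier mass is removed, so $\sum_td_t\le\epsilon\kappa$. Call stage $s$ *exposing* if
$$81\sum_{k\ge s}4^{s-k}d_k>\frac1{16}.$$
Since $\sum_s\sum_{k\ge s}4^{s-k}d_k\le\frac43\epsilon\kappa$, at most $1728\,\epsilon\kappa$ stages are exposing.

Suppose that stages $s,\dots,t-1$ are completed without jumps and that $\|u-\theta_t\|\le8\sigma_t/\mu$. Then $\|u-\theta_k\|\le8\sigma_k/\mu$ for $s\le k\le t$. Applying (6) on each set $\mathcal R_k\setminus\mathcal R_{k+1}$ gives
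$$U_s(u)\le U_t(u)+81\,r_s\sum_{k=s}^{t-1}4^{s-k}d_k.\tag{7}$$
Also, $WP_*=P_i+\epsilon P_o$ implies
$$U_t(\theta_t)\le(1+\epsilon\kappa)r_t.\tag{8}$$
Set $D=\lceil2+\log_4(1+\epsilon\kappa)\rceil\le3+\epsilon\kappa$.

**(c) A paid stage is likely to be exposing.** Call a stage *paid* if it is reached, its test is accurate, and it does not jump. Condition on the history through the test of a paid stage $s$, and write $b=b_s$. Let $F$ be the event that $s$ is not exposing and the run does not stop at any stage up to $s+D$. We claim that $P(F)\le1/2$. This is immediate if $b=0$, so assume $b\ge1$.

Consider an auxiliary path that plays $b$ guided rounds from the current state, with no tests or jumps. Couple it with the actual run until the latter first jumps or stops. Define $\theta_t,\mathcal R_t,U_t,d_t,b_t,Q_t$ along the auxiliary path in the same way. Inequalities (7) and (8) hold on this path too.

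Call its state at the start of a stage $t>s$ *promising* if
$$81\sum_{k=s}^{t-1}4^{s-k}d_k\le\frac1{16}$$
and either $Q_t(Y\le1/4)\ge\rho^{b_t}/2$ or $t=s+D$. Let $F_j$ be the event that the first promising state occurs after exactly $j$ rounds, where $1\le j\le b$. These events are disjoint, and $F_j$ depends only on the first $j$ rounds.

On $F$, consider the first jumping stage in $(s,s+D]$, or stage $s+D$ if there is none. Its starting state is promising. Hence $F\subseteq\bigcup_jF_j$.

From a promising state, the remaining $b_t$ rounds, played blindly, have an anchor $u$ with $U_t(u)\le r_s/16$ with probability at least $\rho^{b_t}/2$. Under the first alternative this follows from $r_t/4\le r_s/16$. Under the second it follows from (8), with $u=\theta_t$. In either case, (7) gives $U_s(u)\le r_s/8$.

Now build a trial from stage $s$ using the auxiliary path's randomness and independent blind answers. The probability that $F_j$ occurs and the first $j$ blind answers equal the guided ones is $6^{-j}P(F_j)$. Given those rounds, the rest is a fresh trial from the promising state, with budget $b-j$. Since the test at stage $s$ was accurate and did not jump,
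$$2\rho^b\ge Q_s(Y\le1/8)\ge\sum_{j=1}^bP(F_j)\,6^{-j}\,\frac{\rho^{b-j}}2=\frac{\rho^b}2\sum_{j=1}^b8^jP(F_j)\ge4\rho^bP(F).$$
This proves the claim.

**(d) The budget suffices.** Let $H$ be the number of paid stages. By (c), each paid stage $s$ has conditional probability at least $1/2$ of being exposing or of being followed by a stop no later than stage $s+D$. On any path, at most $1728\epsilon\kappa+D+1$ paid stages have one of these properties. Summing over $s$ gives
$$EH\le2(1729\,\epsilon\kappa+4).$$

Paid rounds use fresh randomness, and jumps do not change the weights. Lemma 3 therefore applies to the paid rounds and bounds their expected number by
$$6EH+32000\,\kappa\log W\le52748\,\epsilon\kappa+48\le N/4.$$
An abort requires $N$ paid rounds, so the stopped run aborts with probability at most $1/4$. Together with (a), this shows that the run never stops with probability at least $1/2$.

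It uses at most $N$ guided answers. By Lemma 4, Algorithm 2 succeeds with probability at least $6^{-N}/2\ge e^{-C(1+\epsilon\kappa)}$. Independence gives the claim for $M$ runs.

Finally, a round uses $Jn=O(W\kappa L/\mu)$ samples, and stage $t$ plays $O(N\rho^{-N}\log(t+2))$ rounds. Adding the test batches and using $W\le e^{\epsilon\kappa}$ gives the sample bound. ∎

### A.3 Proof of Proposition 4

A successful run exists with probability at least $1-\delta$. The batch contains more than $2\alpha n$ outliers with probability at most $e^{-\alpha n/3}\le\delta$.

Outside these two failure events, Proposition 1 shows that the successful run rejects no inlier and is therefore plausible. It also rejects every sample with $\Delta>4\kappa r_t$. The plausible runs together reject at most $2\alpha nM$ samples.

If $\alpha\le c(\log\kappa)/\kappa$, then $\epsilon\kappa\le2c\log\kappa$. For small enough $c$, this gives $M\le C\kappa^{1/4}\log(1/\delta)$, and the last claim follows. ∎

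### A.4 Proof of Proposition 5

Each family below is indexed by $\omega\in\{-1,1\}^m$. Its members share $P_*$, the loss, all constants and $\theta_0=0\in\mathbb R^m$. Hence, for uniform $\omega$, the output of a label-free algorithm is independent of $\omega$. The first family is a product version of the usual indistinguishable pair of quadratics, as used by Allouah et al. (2023).

**(i)** Choose $a>0$ with $\mu ma^2/2=r_0$. For $1\le k\le m$, introduce samples $(k,\pm)$ with
$$l(\theta;(k,\pm))=\tfrac\beta2(\theta_k\mp a)^2.\tag{9}$$
Let $P_i$ give mass $1/\kappa$ to each $(k,\omega_k)$, and let $P_o$ give mass $1/(\epsilon\kappa)$ to each $(k,-\omega_k)$. Both put their remaining mass on a sample with loss zero. This is possible because $m\le\epsilon\kappa\le\kappa$.

Each $(k,\pm)$ has $P_*$-mass $(1-\alpha)/\kappa$, and
$$L_i(\theta)=\tfrac\mu2\|\theta-a\omega\|^2.$$
If $L_i(\theta)\le r_0/4$, then $\omega_k\theta_k\le0$ for at most $m/4$ coordinates. For fixed $\theta$ and uniform $\omega$, Hoeffding's inequality bounds the probability of this by $e^{-m/8}$. Take a union bound over the list, and choose an $\omega$ whose success probability is at most the average.

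**(ii)** Choose $a>0$ with $\mu ma^2/2=4r_T$, and replace (9) by
$$l(\theta;(k,\pm))=\frac{\mu m}{2\epsilon}\Big[(\theta_k\mp a)^2-(|\theta_k|-a)_+^2\Big].$$
These losses are nonnegative, and their gradients have norm at most $2a\mu m/\epsilon\le G$.

Let $p(\theta)$ be the distance from $\theta$ to $[-a,a]^m$. Add a sample $x_0$ with loss $\phi(p(\theta))$, where $\phi(0)=0$ and $\phi'(y)=\min\{\mu y/(1-\epsilon),G\}$. Let $P_i$ give mass $\epsilon/m$ to each $(k,\omega_k)$ and mass $1-\epsilon$ to $x_0$. Let $P_o$ be uniform on the samples $(k,-\omega_k)$.

Then $P_*$ does not depend on $\omega$. With $p_0=(1-\epsilon)G/\mu$,
$$L_i(\theta)=\tfrac\mu2\|\theta-a\omega\|^2-\tfrac\mu2(p(\theta)-p_0)_+^2.$$
Its gradient is $\mu(\Pi\theta-a\omega)$, where $\Pi$ is the projection onto the convex set $\{p\le p_0\}$. Hence $L_i$ is $\mu$-smooth.

Outside that set, $L_i\ge\mu p_0^2/2\ge G^2/(8\mu)>2r_0$. Thus $L_i$ agrees with the quadratic on a neighborhood of $\{L_i\le2r_0\}$. Assumption 1 holds, and the counting argument of (i) applies at level $r_T$.

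**(iii)** Put $m=\lceil\log_2(2/\alpha)\rceil$ and
$$\pi=\frac{\alpha-2^{-m}}{1-2^{1-m}}\in[\alpha/2,\alpha].$$
Use the losses (9), with $a$ chosen so that $W\pi\beta a^2/2=r_0$, and give each $(k,\pm)$ the $P_*$-mass $\pi/m$. For each $\omega'\in\{-1,1\}^m$, add a sample $x_{\omega'}$ with mass $(1-2\pi)2^{-m}$ and loss
$$l(\theta;x_{\omega'})=\frac\beta{2m}\big(\langle\omega',\theta\rangle-(m-2)a\big)_+^2.$$
In instance $\omega$, the outliers are $x_\omega$ and the samples $(k,-\omega_k)$. Their total mass is $\pi+(1-2\pi)2^{-m}=\alpha$.

All losses are nonnegative, convex and $\beta$-smooth, and $L_i(0)=r_0$. At $\theta=a\omega$, every inlier has loss zero and every outlier has loss at least $2\beta a^2/m$. The inlier risk is strongly convex with parameter at least
$$\frac{W\pi\beta}m\ge\frac{\alpha\beta}{2m}\ge\mu.$$
So the assumptions hold, and the outlier margins are bounded away from zero.

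For uniform $\omega$, every fixed sample is an outlier with probability at least $2^{-m}\ge\alpha/4$. The kept set is independent of $\omega$. Averaged over $\omega$, the expected number of outliers kept is therefore at least $\alpha/4$ times the expected number of samples kept. The latter expectation is the same in every instance, so the inequality holds for some $\omega$. ∎
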